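\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lx}{\underline{x}}
\newcommand{\ux}{\overline{x}}

\title{Harvesting Before the IPO: Venture Capital with a Finite Budget\\ in a Jump Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bayraktar and Egami valued a start-up under two separate plans: supporting it until an initial public offering (IPO) at $r>1$ times its value, or harvesting it through dividends. We ask what an investor should do who may use both plans, and whose capital infusions all come out of one finite budget. We solve this two-dimensional problem of singular control and stopping for every spectrally positive L\'evy process with a Gaussian part and a finite positive mean. The solution is given by the scale function and one first-order differential equation. For each level of the remaining budget there is an IPO threshold and at most one dividend band below it. The IPO is immediate, whatever the company is worth, exactly when the budget is at least a finite critical amount. Below that amount the investor's reservation price first rises and then falls with the budget, and dividends may be optimal for intermediate budgets only. The critical budget exceeds its myopic value whenever $r>9/8$. If the drift between jumps is non-negative and a unit of dividend is worth at most $r/2$ (in particular, without dividends), the two coincide if and only if $r\le 9/8$.
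\end{abstract}

\noindent{\small Key words: Venture capital, IPO, dividends, finite fuel, singular control, optimal stopping, scale functions.\\
JEL Classification: G24, G35, C61.\\
Mathematics Subject Classification (2020): Primary: 93E20, Secondary: 60G40, 60G51.}

\section{Introduction}

The owner of a young company can put money into it, take money out of it, or sell it. Bayraktar and Egami \cite{BE} studied these decisions for a company whose value jumps upward at technological breakthroughs. In their ``IPO problem'' the investor keeps the value above a level $a$ by capital infusions and chooses when to sell at a multiple $r>1$. In their ``harvesting problem'' she collects dividends until insolvency. They close by plotting the two value functions against each other to see which plan is better.

An investor need not commit to either plan. She can harvest a company that is doing moderately well and still take it public after a breakthrough. Her choice should also depend on the money she has left. In \cite{BE} the budget bounds the level $a$, and with it the first infusion, but later infusions are unlimited. In this paper we allow all three actions and charge every infusion to the budget.

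Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry an $\mathbb F$-Brownian motion $B$ and an $\mathbb F$-Poisson random measure $N$ with mean measure $dt\,\nu(du)$. The value of the company is driven by
\begin{equation}\label{eq:L}
L_t=mt+\sigma B_t+\int_0^t\!\int_0^\infty u\,\big(N(ds,du)-ds\,\nu(du)\big),
\end{equation}
where, throughout the paper,
\begin{equation}\label{eq:ass}
m>0,\qquad \sigma>0,\qquad \int_0^\infty (u\wedge u^2)\,\nu(du)<\infty .
\end{equation}
The explicit results of \cite{BE} concern $\nu(du)=\lambda\eta e^{-\eta u}du$. We impose no shape condition on $\nu$.

Proposition~\ref{prop:main} gives the value function and an optimal policy. Capital is injected only at zero and at the IPO. For a given remaining budget, the values of the company split into at most four intervals, in the order \emph{wait, harvest, wait, sell}. Thus a moderate jump is paid out, while a large one is kept in the company with a view to the IPO. All thresholds are functions of one reservation price, which is strictly unimodal in the budget up to the level at which the IPO becomes immediate. The dividend band opens from a single point, and this point is the level $\tilde a$ that appears in the min-max problem of \cite{BE}. Proposition~\ref{prop:regimes} determines when harvesting is worthwhile. Proposition~\ref{prop:98} compares the smallest budget that warrants an immediate IPO with the myopic guess for it. The guess is wrong for every process \eqref{eq:L} once the IPO premium exceeds $12.5\%$, and this figure is exact when the drift between jumps is non-negative and dividends are absent or heavily taxed.

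Several parts of the problem have been studied separately. For spectrally positive L\'evy processes without a sale, Bayraktar, Kyprianou and Yamazaki \cite{BKY} proved that a dividend barrier is optimal, both without infusions and with unlimited compulsory ones. Moreno-Franco, P\'erez and Sindeeva \cite{MPS} treat dividends with a concave payoff at an exogenous exponential time. Hern\'andez-Hern\'andez and Yamazaki \cite{HY} solved controller-and-stopper games of the same type as the min-max problem of \cite{BE}. Xu, Li, Xu and Palmowski \cite{XLXP} combine dividends with voluntary liquidation for spectrally negative processes. They assume that the liquidation payoff eventually has slope less than one, which excludes a premium. Junca, Moreno-Franco and P\'erez \cite{JMP} limit infusions in expectation rather than along each path.

The work closest to ours in the form of its answer is D\'ecamps and Villeneuve \cite{DV}; see also \cite{LPV}. They found a dividend interval between two waiting intervals for a Brownian firm with a growth option and no outside funds. Finite-fuel problems with discretionary stopping were solved for Brownian motion with quadratic costs in \cite{KOWZ,MR}. We know of no earlier solution that combines jumps, dividends, a fuel constraint and stopping. Our use of scale functions follows \cite{BKY,HY}. The idea of turning a reflection condition into a differential equation for a free boundary is taken from optimal stopping of the maximum process; see Peskir \cite{P}.

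Section 2 states the problem, proves a verification lemma, constructs a candidate and verifies it. Section 3 studies when dividends are paid and when the IPO is immediate. Section 4 concludes.

\section{The IPO Problem with Harvesting and a Budget}

\subsection{Problem Description}

Fix a discount rate $\alpha>0$, an IPO multiple $r>1$, and the after-tax value $\delta\in[0,1]$ of a unit of dividend. The harvesting problem of \cite{BE} has $\delta=1$, and $\delta=0$ leaves the pure IPO problem with a budget.

A policy $(D,I,\tau)$ consists of cumulative dividends $D$, cumulative infusions $I$ and a stopping time $\tau$. The processes $D$ and $I$ are adapted, right-continuous and non-decreasing, with $D_{0-}=I_{0-}=0$. Starting from $(x,y)\in\R_+^2$, the value of the company and the remaining budget are
\[
X_t=x+L_t-D_t+I_t,\qquad Y_t=y-I_t .
\]
The policy is admissible if $X_t\ge0$ and $Y_t\ge 0$ for all finite $t\le\tau$. The value function is
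\begin{equation}\label{eq:V}
V(x,y)\triangleq\sup\E\left[\int_{[0,\tau]}e^{-\alpha t}(\delta\,dD_t-dI_t)+e^{-\alpha\tau}rX_\tau1_{\{\tau<\infty\}}\right],
\end{equation}
the supremum being over admissible policies. As $L$ has no negative jumps, insolvency is the same as stopping at $X=0$.

As in \cite{BE}, the multiple $r$ applies to the whole company, including injected capital. An investor who stops should therefore invest what is left, and her net proceeds are
\[
h(x,y)\triangleq r(x+y)-y=r(x+\theta y),\qquad \theta\triangleq 1-1/r .
\]
The generator of $L$, which always acts on the first variable, is
\[
\A f(z)=\frac{\sigma^2}{2}f''(z)+mf'(z)+\int_0^\infty\big(f(z+u)-f(z)-uf'(z)\big)\nu(du).
\]
We put
\begin{equation}\label{eq:y0}
b^*\triangleq m/\alpha,\qquad y_0\triangleq b^*/\theta .
\end{equation}
Since $(\A-\alpha)h=r\alpha(b^*-x-\theta y)$, the number $y_0$ is the smallest budget at which an infinitesimal delay of the IPO is profitable for no $x$. We call it the \emph{myopic budget}.

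In the rest of this section $0<\delta\le1$. The case $\delta=0$ is deduced in Lemma~\ref{lem:zero}.

\subsection{A Mixed Singular Control and Stopping Problem}

\subsubsection{Verification Lemma}

When several jumps occur together, we let $L$ act first, then $I$, then $D$. The segments along which the state moves then lie in $\R_+^2$.

\begin{lemma}\label{lem:ver}
Let $U$ be Lipschitz on $\R_+^2$. Suppose that $U_x$ is continuous, and is Lipschitz in $x$ uniformly in $y$. If
\begin{enumerate}
\item[(i)] $U\ge h$, and almost everywhere $(\A-\alpha)U\le0$, $U_x\ge\delta$ and $U_x-U_y\le1$,
\end{enumerate}
then $U\ge V$. Suppose in addition that $(D,I,\tau)$ is admissible from $(x,y)$, that $I$ is continuous with $I_0=0$, that $X$ is bounded by a constant on $[0,\tau)$, and that
\begin{enumerate}
\item[(ii)] for almost every $t<\tau$, $(X_t,Y_t)$ lies in a relatively open set on which $(\A-\alpha)U=0$;
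\item[(iii)] $D$ increases only on $\{U_x=\delta\}$, and its jumps move the state within this set;
\item[(iv)] $I$ increases only when $X=0$, and for all but finitely many $\eta\geq0$ the function $U$ is $C^1$ near $(0,\eta)$ and $(U_x-U_y)(0,\eta)=1$;
\item[(v)] $U(X_\tau,Y_\tau)=h(X_\tau,Y_\tau)$ on $\{\tau<\infty\}$.
\end{enumerate}
Then $U(x,y)=V(x,y)$, and this policy, completed by an infusion of $Y_\tau$ at time $\tau$, is optimal.
\end{lemma}

\begin{proof}
Let $U^\eps(x,y)=\iint U(x+\xi,y+\eta)\phi_\eps(\xi,\eta)\,d\xi\,d\eta$, where $\phi_\eps$ is a smooth probability density with compact support in $(0,\eps)^2$. This function is smooth, has bounded first and second derivatives, and satisfies (i) everywhere on $\R^2_+$, because $\A$ commutes with translations. For an admissible policy and $T=t\wedge\tau$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\begin{split}
U^\eps(x,y)=\E\bigg[&e^{-\alpha T}U^\eps(X_T,Y_T)-\int_0^Te^{-\alpha s}(\A-\alpha)U^\eps\,ds\\
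&+\int_{[0,T]}e^{-\alpha s}U^\eps_x\,dD_s-\int_{[0,T]}e^{-\alpha s}(U_x^\eps-U_y^\eps)\,dI_s\bigg].
\end{split}
\end{equation}
At a jump of $D$ or $I$ the integrand is averaged over the segment travelled. The stochastic integrals are martingales by \eqref{eq:ass}, since $U^\eps_x$ is bounded. The first three terms in \eqref{eq:ito} are non-negative and the fourth is bounded, so each is integrable. In particular $\E D_T<\infty$. By (i),
\[
U^\eps(x,y)\ge\E\left[\int_{[0,T]}e^{-\alpha s}(\delta\,dD_s-dI_s)+e^{-\alpha\tau}rX_\tau1_{\{\tau\le t\}}\right].
\]
Letting $t\to\infty$ and $\eps\to0$ gives $U\ge V$.

For the second claim, let $\eps\to0$ in \eqref{eq:ito} and use dominated convergence. The functions $(\A-\alpha)U^\eps$ are uniformly bounded on bounded sets and tend to zero on the set in (ii). Also $U^\eps_x\to U_x$ everywhere, and $(U_x^\eps-U_y^\eps)(0,\eta)\to1$ for $\eta$ outside a finite set. Since $I$ is continuous, $dI$ does not charge the times at which $Y$ is in that set. Hence
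\[
U(x,y)=\E\left[e^{-\alpha T}U(X_T,Y_T)+\int_{[0,T]}e^{-\alpha s}(\delta\,dD_s-dI_s)\right].
\]
Now let $t\to\infty$, using (v) and the bound on $X$ before $\tau$.
\end{proof}

\subsubsection{Construction of a Candidate Solution}

We look for a solution of the form $F(x+\theta y,p(y))$, where $F(z,p)=rz$ for $z\ge p$. Because the jumps are upward, $F(\cdot,p)$ can be built from right to left. The boundary condition at $x=0$ will then determine $p(y)$.

\paragraph{Scale functions.}
Let $\psi(\lambda)=\log\E e^{-\lambda L_1}$, and let $\Phi$ be the positive root of $\psi=\alpha$. The scale function $W$ vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has Laplace transform $1/(\psi(\lambda)-\alpha)$ for $\lambda>\Phi$. Put $Z(s)=1+\alpha\int_0^sW$. We use three standard facts; see \cite{KKR}, \cite[Chapter 8]{K} and, for the third, \cite{AKP}.
\begin{enumerate}
\item[(W1)] $W\in C^1[0,\infty)\cap C^2(0,\infty)$, $W(0)=0$ and $W'(0+)=2/\sigma^2$.
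\item[(W2)] $W'/W$ is non-increasing on $(0,\infty)$ and tends to $\Phi$.
\item[(W3)] If $T_s=\inf\{t:L_t-\inf_{u\le t}L_u>s\}$, then
$M(s)\triangleq\E e^{-\alpha T_s}=Z(s)-\alpha W(s)^2/W'(s)$.
\end{enumerate}
The function $M$ decreases from $1$ to $0$. It does so strictly: for $s<s'$, with positive probability no jump larger than $(s'-s)/2$ occurs on $[0,T_s]$, and then $T_s<T_{s'}$. Since $M'=-\alpha W\,(W/W')'$, the ratio $W/W'$ increases strictly from $0$ to $1/\Phi$. By (W1) and (W2), the function
\[
\rho(s)\triangleq\frac{1}{W(s)}\int_0^sW(u)\,du=\int_0^s\frac{W(s-u)}{W(s)}\,du
\]
also increases strictly from $0$ to $1/\Phi$. It satisfies $\rho(s)<s$, and $\rho(s)/s\to1/2$ as $s\downarrow0$.

For $g$ defined on $(-\infty,q]$ let $G_qg(z)=\int_z^qW(u-z)g(u)\,du$ for $z\le q$, and $G_qg(z)=0$ for $z\ge q$. If $g$ is Lipschitz, then $G_qg\in C^1(\R)\cap C^2(-\infty,q]$ and
\begin{equation}\label{eq:green}
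(G_qg)'(z)=G_qg'(z)-W(q-z)g(q),\qquad(\A-\alpha)G_qg=g\quad\text{on }(-\infty,q).
\end{equation}
Conversely, if $f\in C^1(\R)\cap C^2(-\infty,q]$ vanishes on $[q,\infty)$ and $f''$ grows at most exponentially, then
\begin{equation}\label{eq:green2}
f=G_q(\A-\alpha)f .
\end{equation}
Both statements about $\A-\alpha$ hold because, for such $f$, this operator multiplies the Laplace transform of $s\mapsto f(q-s)$ by $\psi(\lambda)-\alpha$.

\paragraph{The solution without dividends.}
For $p\ge b^*$ define
\begin{equation}\label{eq:F0}
F^0(z,p)\triangleq rz+r\alpha\int_{z\wedge p}^pW(u-z)(u-b^*)\,du .
\end{equation}
By \eqref{eq:green}, $(\A-\alpha)F^0=0$ for $z<p$. We write $k=p-b^*$ and $s=p-z$ from now on. For $z<p$,
\begin{equation}\label{eq:F0der}
F^0_z=r+r\alpha W(s)\big(\rho(s)-k\big),\qquad F^0_{zz}=r\alpha\big(kW'(s)-W(s)\big),\qquad F^0_p=r\alpha kW(s).
\end{equation}
The first of these can be written as
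\begin{equation}\label{eq:K}
F_z^0-\delta=r\alpha W(s)\big(K(s)-k\big),\qquad K(s)\triangleq\frac{Z(s)-\delta/r}{\alpha W(s)} .
\end{equation}
We have $K(0+)=\infty$ and
\begin{equation}\label{eq:Kder}
K'=1-K\frac{W'}{W}=\frac{W'}{\alpha W^2}\Big(\frac\delta r-M\Big).
\end{equation}
So $K$ decreases strictly to its minimum $\tilde k$ at $\tilde s$ and increases strictly afterwards, where
\begin{equation}\label{eq:tilde}
M(\tilde s)=\frac{\delta}{r},\qquad \tilde k=\frac{W(\tilde s)}{W'(\tilde s)}<\frac1\Phi .
\end{equation}
Put $\tilde p\triangleq b^*+\tilde k$ and $\tilde a\triangleq\tilde p-\tilde s$. By \eqref{eq:K}, the constraint $F^0_z\ge\delta$ holds on all of $\R$ exactly when $p\le\tilde p$.

\begin{remark}
Let $\delta=1$ and let the jumps be exponential. By \eqref{eq:green2}, the value function of \cite{BE} with infusion level $a$ agrees on $[a,\infty)$ with $F^0(\cdot,p)$, where $p$ is their IPO threshold. The condition $F^0_z(a,p)=1$ says that $p=b^*+K(s)$ and $a=b^*+K(s)-s$ for some $s>0$. As $K'<1$, the threshold decreases for $a<\tilde a$ and increases for $a>\tilde a$. When $\tilde a>0$ it is therefore the unique local extremum assumed in \cite[Proposition 2.2]{BE}, the one used there to solve the min-max problem.
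\end{remark}

\paragraph{The dividend band.}
For $p\ge\tilde p$ let $c=c(p)$ be the point with $p-c\in(0,\tilde s]$ and $K(p-c)=k$. It is continuous in $p$, it is $C^1$ for $p>\tilde p$, and $F^0_z(c,p)=\delta$. By \eqref{eq:F0der}, $F^0_{zz}>0$ on $(c,p)$. Moreover $F^0_{zz}(c,p)$ is positive for $p>\tilde p$ and zero for $p=\tilde p$. We continue $F^0$ to the left of $c$ by its tangent:
\[
C(p)\triangleq F^0(c,p)-\delta c,\qquad
F^1(z,p)\triangleq\begin{cases}\delta z+C(p),&z\le c,\\ F^0(z,p),&z\ge c.\end{cases}
\]
This function is convex in $z$. For $z\le c$ put
\begin{equation}\label{eq:Gamma}
\Gamma(z,p)\triangleq\delta m-\alpha\big(\delta z+C(p)\big)+\int_0^\infty\big[F^1(z+u,p)-\delta(z+u)-C(p)\big]\nu(du),
\end{equation}
which equals $(\A-\alpha)F^1$ for $z<c$. The integrand is non-negative, non-decreasing and convex in $z$. It vanishes for $u\le c-z$ and is $O(u\wedge u^2)$, locally uniformly in $p$. Hence $\Gamma$ is jointly continuous, and \emph{it is convex in $z$ for every $\nu$}. This is the reason why one band suffices.

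Comparing \eqref{eq:Gamma} with the equation $(\A-\alpha)F^0(c,p)=0$ gives $\Gamma(c,p)=-\frac{\sigma^2}{2}F^0_{zz}(c,p)$. Also $\Gamma\to\infty$ as $z\to-\infty$. For $p>\tilde p$ the function $\Gamma(\cdot,p)$ therefore has exactly one zero $b=b(p)<c$, and it is negative on $(b,c]$. On $(-\infty,b]$ the function
\begin{equation}\label{eq:g1}
g_1\triangleq-\Gamma_z\quad\text{is non-increasing, with values in }(0,\alpha\delta].
\end{equation}
We set $b(\tilde p)=c(\tilde p)=\tilde a$ and define
\begin{equation}\label{eq:F}
F(\cdot,p)\triangleq\begin{cases}F^0(\cdot,p),&b^*\le p\le\tilde p,\\ F^1(\cdot,p)-G_{b}\Gamma(\cdot,p),&p>\tilde p.\end{cases}
\end{equation}

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item[(a)] $F$ and $F_z$ are continuous on $\R\times[b^*,\infty)$, $F_{zz}$ is bounded on bounded sets, and $b$ is continuous on $[\tilde p,\infty)$.
\item[(b)] $(\A-\alpha)F<0$ for $z>p$, and for $b<z<c$ when $p>\tilde p$. Outside the closures of these intervals it is zero.
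\item[(c)] $F_z\ge\delta$, with equality on $[b,c]$ when $p\ge\tilde p$. For $p>b^*$ there is a point $\zeta(p)<p$, continuous in $p$, such that $F_z>r$ on $(-\infty,\zeta(p))$ and $F_z<r$ on $(\zeta(p),p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from \eqref{eq:green}, since $\A f(z)$ depends only on the values of $f$ near $z$ and to its right. For $p>\tilde p$ and $z\le b$, the same formula and $\Gamma(b,p)=0$ give
\begin{equation}\label{eq:Fz}
F_z=\delta+G_bg_1,\qquad -\alpha\delta W(b-z)\le F_{zz}\le0 .
\end{equation}

For (a) we examine $p=\tilde p$. There $F^1-F^0=G_{\tilde a}\Gamma$ by \eqref{eq:green2}. The left side is positive on $(-\infty,\tilde a)$, because $F^0_z>\delta$ on that interval. If $\Gamma(z,\tilde p)\le0$ for some $z<\tilde a$, then convexity and $\Gamma(\tilde a,\tilde p)=0$ would give $G_{\tilde a}\Gamma(z)\le0$. So $\Gamma(\cdot,\tilde p)>0$ on $(-\infty,\tilde a)$, and it follows that $b$ is continuous up to $\tilde p$. It also follows that $F=F^1-G_c\Gamma^+$ for all $p\ge\tilde p$, which shows that $F$ is continuous. The bound on $F_{zz}$ comes from \eqref{eq:F0der} and \eqref{eq:Fz}. Together these imply that $F_z$ is continuous.

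For $p\le\tilde p$, part (c) follows from \eqref{eq:K} and \eqref{eq:F0der}, and
\begin{equation}\label{eq:zeta}
\zeta(p)=p-\rho^{-1}(k)<b^*,\qquad b^*<p\le\tilde p .
\end{equation}
For $p>\tilde p$, the derivative $F_z$ decreases strictly from $\infty$ to $\delta$ on $(-\infty,b]$, equals $\delta$ on $[b,c]$, and increases strictly to $r$ on $[c,p]$. In both cases $F_z-r$ changes sign strictly at $\zeta(p)$, so $\zeta$ is continuous.
\end{proof}

The next lemma describes the dependence on $p$. Its second part will show that capital should not be injected early.

\begin{lemma}\label{lem:p}
On $\{p>b^*,\ p\neq\tilde p\}$ the function $F$ is $C^1$, and the following hold.
\begin{enumerate}
\item[(a)] $F_p$ is non-increasing in $z$. It is bounded below by a positive constant near every point $(z,p)$ with $p>z\vee b^*$, including points with $p=\tilde p$. Consequently $F_z$ and $\zeta$ are non-increasing in $p$, and $\zeta<b^*$.
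\item[(b)] $R(z,p)\triangleq(F_z/r-1)/F_p$ is non-increasing in $z\in(-\infty,p)$.
\item[(c)] For $p>\tilde p$ we have $C'\ge r-\delta$, and $b$ is $C^1$ with $b'\le-C'/\delta$. For each $p_1>\tilde p$ there is a constant $\Lambda$ such that, whenever $\tilde p<p\le p_1$ and $0\le z\le b$,
\[
F_z\le\delta+\Lambda(b-z),\qquad C'\le F_p\le C'+\Lambda(b-z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $p<\tilde p$, or if $p>\tilde p$ and $z\ge c$, then \eqref{eq:F0der} gives
\begin{equation}\label{eq:R0}
R(z,p)=\frac1r\Big(\frac{\rho(p-z)}{k}-1\Big),
\end{equation}
which decreases in $z$. Let $p>\tilde p$. Since $F^0_z(c,p)=\delta$, the function $F^1$ is $C^1$, and
\[
C'=r\alpha kW(p-c)=rZ(p-c)-\delta\ge r-\delta,\qquad H(z)\triangleq F^1_p(z,p)=r\alpha kW\big(p-(z\vee c)\big).
\]
The function $H$ is non-increasing and equals $C'$ on $(-\infty,c]$. Small jumps do not contribute to \eqref{eq:Gamma} when $z<c$, so $\Gamma$ is $C^1$ there, and
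\[
g_2(z)\triangleq-\Gamma_p(z,p)=\alpha C'+\int_0^\infty\big(C'-H(z+u)\big)\nu(du)
\]
is non-decreasing and at least $\alpha C'$. The implicit function theorem and \eqref{eq:g1} give $b'=-g_2(b)/g_1(b)\le-C'/\delta$. As $\Gamma(b,p)=0$, differentiation of \eqref{eq:F} yields
\begin{equation}\label{eq:Fp}
F_p=H+G_bg_2 .
\end{equation}
This and \eqref{eq:F0der} prove the first two claims in (a). Integrating in $p$, we see that $F(\cdot,p')-F(\cdot,p)$ is non-increasing for $p'>p$. The rest of (a) follows from this and \eqref{eq:zeta}.

For (b), note that $R$ is continuous in $z$ and constant on $[b,c]$. For $z<b$,
\[
R=\frac1r\cdot\frac{G_bg_1}{G_bg_2}\cdot\frac{G_bg_2}{C'+G_bg_2}-\frac{1-\delta/r}{C'+G_bg_2}.
\]
Since $G_bg_2$ is positive and decreasing, it suffices to show that $G_bg_1/G_bg_2$ is non-increasing. Let $z_1<z_2<b$. On $(z_1,b)$ the function $u\mapsto W(u-z_2)/W(u-z_1)$ is non-decreasing by (W2), and $g_1/g_2$ is non-increasing. Chebyshev's integral inequality for the measure $W(u-z_1)g_2(u)\,du$ gives
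\[
G_bg_1(z_2)\,G_bg_2(z_1)\le G_bg_2(z_2)\,G_bg_1(z_1),
\]
as required.

The bound on $F_z$ in (c) follows from \eqref{eq:Fz}. For $p\le p_1$ the functions $H$ have a common Lipschitz constant $\Lambda_1$. Therefore $g_2(z)\le\alpha C'+\Lambda_1\int(u-(c-z))^+\nu(du)$, and
\[
\int_0^cg_2(z)\,dz\le\alpha C'p_1+\Lambda_1\int_0^\infty\Big(\frac{u^2}{2}\wedge p_1u\Big)\nu(du).
\]
The right side is bounded uniformly in $p\in(\tilde p,p_1]$. Since $0\le F_p-C'\le W(b-z)\int_0^cg_2$ for $0\le z\le b$, the proof is complete.
\end{proof}

\paragraph{The equation in the budget.}
Fix $a\ge0$. On $[a\vee b^*,\infty)$ the map $p\mapsto F(a,p)$ is continuous and strictly increasing. It is unbounded, because $F_p\ge r-\delta$ as soon as $c(p)\ge a$. Its initial value is $ra$ if $a\ge b^*$, and less than $ra$ if $a<b^*$. So for $v\ge ra$ the equation $F(a,p)=v$ has a unique solution $p=P(a,v)\ge a\vee b^*$, and $P$ is continuous.

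Writing $v(y)$ for the value at $(0,y)$, the condition $U_x-U_y=1$ at $x=0$ becomes
\begin{equation}\label{eq:ode}
v'(y)=F_z\big(\theta y,P(\theta y,v(y))\big)-1,\qquad v(0)=0 .
\end{equation}

\begin{lemma}\label{lem:ode}
Equation \eqref{eq:ode} has a unique solution on $[0,\infty)$ with $v(y)\ge(r-1)y$. The number $y^*\triangleq\inf\{y>0:v(y)=(r-1)y\}$ is at least $y_0$, and $v(y)=(r-1)y$ for $y\ge y^*$.
\end{lemma}

\begin{proof}
Recall that $r\theta=r-1$. Extend the right side of \eqref{eq:ode} by replacing $v$ with $v\vee(r-1)y$. It is then continuous, non-increasing in $v$, and bounded when $y$ is bounded. Peano's theorem gives a global solution, and monotonicity gives forward uniqueness from any initial point.

If $a\ge b^*$, then $P(a,ra)=a$ and $F_z(a,P(a,ra))=r$. If $a<b^*$, then $p=P(a,ra)>b^*$, and $F(z,p)-rz$ vanishes at both $a$ and $p$. Rolle's theorem gives $a<\zeta(p)$, that is, $F_z(a,P(a,ra))>r$. Thus $w(y)=v(y)-(r-1)y$ satisfies $w'\ge0$ wherever $w\le0$, with strict inequality if $y<y_0$. Hence $w\ge0$, and $w>0$ on $(0,y_0)$. On $[y_0,\infty)$ the function $w\equiv0$ is a solution, so the last claim follows from uniqueness.
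\end{proof}

Our candidate is
\begin{equation}\label{eq:U}
p(y)\triangleq P(\theta y,v(y)),\qquad U(x,y)\triangleq F(x+\theta y,p(y)).
\end{equation}
For $y\ge y^*$ we have $p(y)=\theta y$ and $U=h$. For $y<y^*$ we have $p(y)>\theta y\vee b^*$. The IPO will take place when $h(x,y)\ge rp(y)$, so $rp(y)$ is the investor's \emph{reservation price}.

\begin{lemma}\label{lem:hump}
\begin{enumerate}
\item[(a)] $y^*$ is finite. There is $\hat y\in(0,y_0)$, with $\theta\hat y=\zeta(p(\hat y))$, such that $p$ is strictly increasing on $[0,\hat y]$ and strictly decreasing on $[\hat y,y^*]$. At points $y<y^*$ with $p(y)\ne\tilde p$,
\begin{equation}\label{eq:pode}
p'(y)=R(\theta y,p(y)).
\end{equation}
\item[(b)] The set $\HH\triangleq\{y\in[0,y^*]:p(y)\ge\tilde p\}$ is empty or an interval $[y_1,y_2]$, and $b(p(y))>\theta y$ on $\HH$.
\item[(c)] $b^*\le\theta y^*<\tilde p<b^*+1/\Phi$.
\end{enumerate}
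\end{lemma}

\begin{proof}
(a) Let $y<y^*$. From $v(y)=F(\theta y,p(y))$, equation \eqref{eq:ode} and the continuity of $F_z$,
\[
F(\theta y,p(y+t))-F(\theta y,p(y))=\Big(\frac1rF_z(\theta y,p(y))-1\Big)t+o(t).
\]
This gives \eqref{eq:pode}. Put $\chi(y)=\theta y-\zeta(p(y))$. By Lemma~\ref{lem:p}(a), the expansion also shows the following, even where $p(y)=\tilde p$. If $\chi(y)=0$, then $p'(y)=0$. If $\chi(y)\neq0$, then $p(y+t)-p(y)$ has the sign of $-t\chi(y)$ for small $|t|$.

So on any interval where $\chi\le0$, the function $p$ is non-decreasing, and hence $\chi$ is strictly increasing. We saw in Lemma~\ref{lem:ode} that $\chi(0)<0$. Thus $\chi$ has a first zero $\hat y\le\zeta(p(0))/\theta<y_0$, and $p$ increases strictly on $[0,\hat y]$. For the same reason, after $\hat y$ the function $\chi$ can neither become negative nor vanish on an interval. Therefore $p$ decreases strictly on $[\hat y,y^*)$. Since $p(y)>\theta y$ there, $y^*$ is finite.

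(b) The first claim follows from (a). Let $\ell(y)=b(p(y))-\theta y$, which is continuous on $\HH$. On $[y_1,\hat y]$ we have $\theta y\le\zeta(p(y))<b(p(y))$, so $\ell>0$. On $[\hat y,y_2)$ we have $p>\tilde p$ and $F_z(\theta y,p(y))\le r$. As long as $\ell>0$, equation \eqref{eq:pode} and Lemma~\ref{lem:p}(c) give, with a constant $\Lambda'$,
\[
\ell'=b'p'-\theta\ \ge\ \frac{C'}{\delta F_p}\Big(1-\frac{F_z}{r}\Big)-\theta\ \ge\ \frac1\delta\Big(1-\frac\delta r\Big)-\theta-\Lambda'\ell\ =\ \frac1\delta-1-\Lambda'\ell .
\]
As $\delta\le1$, we obtain $\ell(y)\ge\ell(\hat y)e^{-\Lambda'(y-\hat y)}>0$ on $[\hat y,y_2]$.

(c) We have $p(y^*)=\theta y^*$ and $b(p)<p$, so $y^*\notin\HH$ by (b). The other two inequalities are in Lemma~\ref{lem:ode} and \eqref{eq:tilde}.
\end{proof}

\subsubsection{Verification of Optimality}

In the original variable the thresholds are
\[
x^*(y)\triangleq p(y)-\theta y\quad(y\ge0),\qquad \lx(y)\triangleq b(p(y))-\theta y,\quad\ux(y)\triangleq c(p(y))-\theta y\quad(y\in\HH).
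\]
On $\HH$ we have $0<\lx\le\ux<x^*$, and $\lx(y)<\ux(y)$ exactly when $p(y)>\tilde p$.

\begin{proposition}\label{prop:main}
Assume \eqref{eq:ass}, $r>1$ and $0<\delta\le1$. Then
\[
V(x,y)=F(x+\theta y,p(y)),\qquad(x,y)\in\R_+^2,
\]
with $F$ given by \eqref{eq:F} and $p$ by \eqref{eq:ode} and \eqref{eq:U}. The following policy is optimal.
\begin{enumerate}
\item Inject the least amount that keeps $X\ge0$. Abandon the company at $(X,Y)=(0,0)$.
\item While $Y\in\HH$ and $\lx(Y)<\ux(Y)$, pay dividends down to $\lx(Y)$ whenever $X\in[\lx(Y),\ux(Y)]$, and reflect $X$ downward at $\lx(Y)$. Pay nothing otherwise. In particular, pay nothing at a jump that lands above $\ux(Y)$.
\item When $X\ge x^*(Y)$, inject the rest of the budget and go public.
\end{enumerate}
Moreover, $V(\cdot,y)=h(\cdot,y)$ on $\R_+$ if and only if $y\ge y^*$.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:ver} to the function $U$ of \eqref{eq:U}, and write $z=x+\theta y$.

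\emph{Regularity.} The function $U$ is continuous and equals $h$ outside a bounded set. By Lemma~\ref{lem:shape}(a), $U_x$ has the required regularity. Off the lines $y=y_1$, $y=y_2$ and $y=y^*$ the function $U$ is $C^1$, and for $y<y^*$ we have $U_y=\theta F_z+F_pp'$. As $F_p$ is non-increasing in $z$,
\[
|F_p(z,p)\,p'|\le F_p(\theta y,p)\,|p'|=|F_z(\theta y,p)/r-1|,
\]
which is bounded. So $U$ is Lipschitz.

\emph{Condition (i).} The inequalities $(\A-\alpha)U\le0$ and $U_x\ge\delta$ are in Lemma~\ref{lem:shape}. Where $z\ge p(y)$ we have $U=h$ and $U_x-U_y=1$. Let $\theta y\le z<p(y)$. By \eqref{eq:pode} and Lemma~\ref{lem:p}(b),
\[
U_x-U_y-1=F_p(z,p)\big(R(z,p)-R(\theta y,p)\big)\le0,
\]
with equality at $x=0$. The function $F(z,p)-rz$ increases strictly up to $\zeta(p)$ and then decreases strictly to its zero at $p$. It is non-negative at $z=\theta y$ by Lemma~\ref{lem:ode}. Hence $U\ge h$, with strict inequality for $0<x<x^*(y)$. Once $U=V$ is known, this also proves the last claim of the proposition.

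\emph{Construction of the policy.} We alternate two phases until the first time $\tau$ at which $X\ge x^*(Y)$ or $(X,Y)=(0,0)$. In the first phase no dividends are paid and $X$ is reflected at zero by the Skorokhod map. The infusions are continuous, since $L$ has no negative jumps. This phase ends when $Y\in\HH$ and $X\ge\lx(Y)$.

In the second phase $Y$ is constant, and the phase ends when $X=0$. If $\lx=\ux$, we do nothing. Otherwise we leave $X$ alone while it is above $\ux$. Once $X\le\ux$, we reflect it downward at $\lx$, with an initial lump payment, until a jump of $L$ carries it above $\ux$; then we repeat. Such jumps are larger than $\ux-\lx$, so they do not accumulate.

During each completed second phase, $L$ falls by at least $\min_\HH\lx$ over some subinterval. This minimum is positive by Lemma~\ref{lem:hump}(b). Since $L$ is c\`adl\`ag, the phases do not accumulate either. The policy is thus well defined and admissible, and $X$ is bounded before $\tau$.

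\emph{Conditions (ii)--(v).} Let $\mathcal K=\{(x,y):y\in\HH,\ \lx(y)\le x\le\ux(y)\}$, a compact set. On the relatively open set $\{x<x^*(y)\}\setminus\mathcal K$ we have $(\A-\alpha)U=0$. The state is in $\mathcal K$ only during a second phase, and only when $X$ equals the level $\lx(Y)$ of that phase. As $\sigma>0$, these times have Lebesgue measure zero by the occupation times formula. This proves (ii). Condition (iii) holds because $U_x=\delta$ on $\mathcal K$, and (iv) was checked above. Finally, $U=h$ on $\{x\ge x^*(y)\}$ and at $(0,0)$, which is (v).
\end{proof}

\section{Harvesting, Waiting and Selling at Once}

\subsection{When Is Harvesting Worthwhile?}

We now show the dependence on $\delta$ by writing $V_\delta$, $p_\delta(y)$ and $\tilde p(\delta)$. Formula \eqref{eq:tilde} defines $\tilde p(\delta)$ for all $\delta\in(0,r)$. It is a decreasing bijection onto $(b^*,b^*+1/\Phi)$, with inverse
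\[
\Delta(p)\triangleq rM\big((W/W')^{-1}(p-b^*)\big).
\]
First we solve the pure IPO problem with a budget.

\begin{lemma}\label{lem:zero}
For all small $\delta>0$ the set $\HH$ is empty, $V_\delta=V_0$, and $p_\delta$ is a function $p_0$ that does not depend on $\delta$. Thus $V_0(x,y)=F^0(x+\theta y,p_0(y))$, and rules 1 and 3 of Proposition~\ref{prop:main} are optimal for $\delta=0$. On $[0,y^*)$ the function $p_0$ is determined by $p_0(0)>b^*$ and
\begin{equation}\label{eq:p0}
\int_0^{p_0(0)}W(u)(u-b^*)\,du=0,\qquad p_0'(y)=\frac1r\left(\frac{\rho(p_0(y)-\theta y)}{p_0(y)-b^*}-1\right).
\end{equation}
\end{lemma}

\begin{proof}
As $\delta\downarrow0$ we have $\tilde k\uparrow1/\Phi$, so $\zeta(\tilde p)\to-\infty$ by \eqref{eq:zeta}. On the other hand $\zeta(p_\delta(\hat y))=\theta\hat y>0$, and $\zeta$ is non-increasing. Hence $p_\delta(\hat y)<\tilde p$ for small $\delta$. The optimal policy then pays no dividends, so $V_\delta\le V_0\le V_\delta$. The equation $F^0(\theta y,p_\delta(y))=V_0(0,y)$ shows that $p_\delta$ does not depend on $\delta$. Finally, \eqref{eq:p0} restates $v(0)=0$, \eqref{eq:pode} and \eqref{eq:R0}.
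\end{proof}

Define
\[
\delta_1\triangleq\Delta\Big(\max_{[0,y^*]}p_0\Big),\qquad\delta_2\triangleq\Delta(p_0(0)),
\]
where $y^*$ is that of the problem with $\delta=0$. By Lemma~\ref{lem:hump}(a), $0<\delta_1<\delta_2<r$.

\begin{proposition}\label{prop:regimes}
Assume \eqref{eq:ass}, $r>1$ and $0<\delta\le1$.
\begin{enumerate}
\item[(a)] If $\delta\le\delta_1$, then $V_\delta=V_0$, and the optimal policy never pays dividends.
\item[(b)] If $\delta_1<\delta<\delta_2$, then $0<y_1<y_2<y^*$. The dividend band exists for intermediate budgets only.
\item[(c)] If $\delta\ge\delta_2$, then $0=y_1<y_2<y^*$.
\end{enumerate}
In cases (b) and (c), $V_\delta(x,y)>V_0(x,y)$ whenever $y\in\HH$ and $\lx(y)<x<\ux(y)$.
\end{proposition}

\begin{proof}
If $\delta\le\delta_1$, then $p_0\le\tilde p(\delta)$ on $[0,y^*]$. So $V_0(0,\cdot)$ solves \eqref{eq:ode} for this $\delta$, and uniqueness gives (a). Conversely, suppose $p_\delta\le\tilde p(\delta)$ on $[0,y^*]$. Then no dividends are paid, so $V_\delta=V_0$, $p_\delta=p_0$ and $\delta\le\delta_1$. Hence $\delta>\delta_1$ implies $y_1<y_2$, and $y_2<y^*$ by Lemma~\ref{lem:hump}(c).

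Both $p_\delta(0)-\tilde p(\delta)$ and $p_0(0)-\tilde p(\delta)$ have the sign of $-F^0(0,\tilde p(\delta))$. Therefore
\begin{equation}\label{eq:sign}
p_\delta(0)-\tilde p(\delta)\quad\text{has the sign of}\quad\delta-\delta_2 .
\end{equation}
This separates (b) from (c).

Suppose that $V_\delta=V_0$ at a point with $\lx(y)<x<\ux(y)$. The non-negative function $(V_\delta-V_0)(\cdot,y)$ then attains the minimum value zero at $x$. Since $V_0=V_\delta>h$ there, both functions are $C^2$ near $x$ and $(\A-\alpha)V_0=0$ at $x$. It follows that $(\A-\alpha)V_\delta\ge0$ at $x$, contrary to Lemma~\ref{lem:shape}(b).
\end{proof}

By \eqref{eq:p0}, the number $p_0(0)$ does not depend on $r$. So
\[
r_c\triangleq\frac{r}{\delta_2}=\frac{1}{M\big((W/W')^{-1}(p_0(0)-b^*)\big)}>1
\]
depends only on $L$ and $\alpha$. For every process and every $r<r_c$, all three cases of Proposition~\ref{prop:regimes} occur as $\delta$ ranges over $(0,1]$. We also obtain an exact criterion for untaxed dividends.

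\begin{corollary}
Let $\delta=1$ and $y=0$. Waiting for the IPO without harvesting is optimal for every $x$ if and only if $r\ge r_c$.
\end{corollary}

\begin{proof}
By \eqref{eq:sign}, $p_1(0)>\tilde p(1)$ exactly when $r<r_c$. In that case the last claim of Proposition~\ref{prop:regimes} applies at $y=0$. Otherwise the policy of Proposition~\ref{prop:main} pays no dividends.
\end{proof}

\subsection{When Is the IPO Immediate?}

We know that $y^*\ge y_0$. The inequality can be strict for the following reason. An investor who delays may have to spend part of her budget, and with a smaller budget further delay becomes profitable. Whether this outweighs the initial loss depends on $r$.

Let $\gamma\triangleq\sup_{s>0}\rho(s)/s$. The properties of $\rho$ show that $1/2\le\gamma<1$. Let $\mu\triangleq m-\int u\,\nu(du)\in[-\infty,m]$ be the drift between jumps, as in \cite{BE}.

\begin{proposition}\label{prop:98}
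Assume \eqref{eq:ass}, $r>1$ and $0\le\delta\le1$.
\begin{enumerate}
\item[(a)] If $r>9/8$, then $y^*>y_0$.
\item[(b)] If $\delta\le\delta_1$ (for instance, if $\delta=0$) and $r\le(1+\gamma)^2/(4\gamma)$, then $y^*=y_0$.
\item[(c)] If $\mu\ge0$ and $\delta\le r/2$, then $y^*=y_0$ if and only if $r\le9/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:zero} we may take $\delta>0$. For $y<y_0$ regard $k=p(y)-b^*>0$ as a function of $u=b^*-\theta y>0$. Then $y^*=y_0$ if and only if $k(0+)=0$. Where $p<\tilde p$, equations \eqref{eq:pode} and \eqref{eq:R0} read
\begin{equation}\label{eq:ku}
\frac{dk}{du}=\beta\Big(1-\frac{\rho(k+u)}{k}\Big),\qquad\beta\triangleq\frac1{r-1}.
\end{equation}

(a) Here $\beta<8$, so we can choose $\gamma'\in(0,1/2)$ with $\eps\triangleq2\sqrt{\beta\gamma'}-\beta(1-\gamma')>0$. Suppose $k(0+)=0$. For small $u$, equation \eqref{eq:ku} holds and $\rho(k+u)\ge\gamma'(k+u)$. Since $dk/du\le\beta$, the ratio $\lambda=k/u$ is at most $\beta$. But
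\[
u\frac{d\lambda}{du}\le\beta(1-\gamma')-\frac{\beta\gamma'}{\lambda}-\lambda\le-\eps,
\]
which forces $\lambda\to\infty$ as $u\downarrow0$. This is a contradiction.

(b) The bound on $r$ says that $\beta\ge4\gamma/(1-\gamma)^2$. Put $\lambda_0=2\gamma/(1-\gamma)$. Wherever \eqref{eq:ku} holds and $k\ge\lambda_0u$,
\[
\frac{dk}{du}\ge\beta\Big(1-\gamma-\frac{\gamma}{\lambda_0}\Big)=\frac{\beta(1-\gamma)}{2}\ge\lambda_0 .
\]
So if $k-\lambda_0u$ is positive at some point, it stays positive as $u$ increases, for as long as \eqref{eq:ku} holds. It is therefore enough to find $u_1>0$ such that
\begin{equation}\label{eq:u1}
p<\tilde p\ \text{ for }0<u<u_1,\qquad k(u_1)\le\lambda_0u_1 .
\end{equation}
Indeed, we then have $k\le\lambda_0u$ on $(0,u_1)$, and so $k(0+)=0$.

Take $u_1=b^*-\theta\hat y$. The first condition in \eqref{eq:u1} holds because $\delta\le\delta_1$. At $\hat y$ we have $k=\rho(k+u_1)\le\gamma(k+u_1)$ by \eqref{eq:zeta}, which gives the second.

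(c) By (a) we may assume $r\le9/8$. Let $\bar\nu(s)=\nu(s,\infty)$, which is integrable because $\mu\geq0$. Inverting Laplace transforms gives $\frac{\sigma^2}{2}W'=Z+\mu W+\bar\nu*W$. Hence
\[
\frac{\sigma^2}{2}W''=\alpha W+\mu W'+\bar\nu*W'\ge\alpha W .
\]
Thus $W$ is convex, $\gamma=1/2$ and $\lambda_0=2$. If $\delta\le\delta_1$, part (b) applies.

If $\delta>\delta_1$, take $u_1=b^*-\theta y_2$. Then $k(u_1)=\tilde k$, and $u_1>b^*-\tilde a=\tilde s-\tilde k$ by Lemma~\ref{lem:hump}(b). So \eqref{eq:u1} holds provided that $\tilde s/\tilde k\ge3/2$, which we now prove.

Let $\omega=\sqrt{2\alpha}/\sigma$. Since $W''\ge\omega^2W$, the function $W'(s)\sinh\omega s-\omega W(s)\cosh\omega s$ is non-decreasing, and it vanishes at zero. Therefore
\[
\frac{\tilde s}{\tilde k}=\frac{\tilde sW'(\tilde s)}{W(\tilde s)}\ge\omega\tilde s\coth\omega\tilde s .
\]
As $\mu\ge0$, the process $L-\sigma B$ is non-decreasing. So $T_s$ is at most the corresponding passage time for $\sigma B$, and $M(s)\ge1/\cosh\omega s$. Now $M(\tilde s)=\delta/r\le1/2$ gives $\cosh\omega\tilde s\ge2$. Since $t\coth t$ is increasing,
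\[
\frac{\tilde s}{\tilde k}\ge\frac{2}{\sqrt3}\log(2+\sqrt3)=1.52\ldots>\frac32 .\qedhere
\]
\end{proof}

\begin{remark}
Start from $(0,y_0)$, reflect at zero, pay no dividends, and go public at a bounded time $\tau$ no later than the exhaustion of the budget. By It\^o's formula the gain over an immediate IPO is
\begin{equation}\label{eq:gain}
r\alpha\,\E\int_0^\tau e^{-\alpha t}(\theta I_t-X_t)\,dt .
\end{equation}
This shows that $\mu\ge0$ cannot be dropped from part (c). Fix $r$, a finite $\nu$ and $\mu<0$. Let $\tau$ be the earliest of time $1$, the first jump and the exhaustion of the budget. As $\sigma\downarrow0$ we have $X_t\to0$ and $I_t\to|\mu|t$ before $\tau$. So \eqref{eq:gain} is positive, and $y^*>y_0$, for small $\sigma$.

Formula \eqref{eq:gain} also links $r=9/8$, that is $\theta=1/9$, to a classical inequality. Let $l$ be the local time of $B$ at zero. For bounded $\tau$, H\"older's inequality and the Garsia--Neveu bound $\|l_\tau\|_3\le3\|B_\tau\|_3$ give
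\[
\E\int_0^\tau l_t\,dt=\E[l_\tau B_\tau^2]\le3\,\E|B_\tau|^3=9\,\E\int_0^\tau|B_t|\,dt .
\]
\end{remark}

\section{Concluding Remarks}

Harvesting and going public are two parts of one optimal policy. Under \eqref{eq:ass} the form of this policy does not depend on the jump distribution: there is one IPO threshold and at most one dividend band, and both are governed by the reservation price $rp(y)$. Below the critical budget, the band is present exactly when $p(y)$ exceeds $\tilde p$. Since $p$ is unimodal, the band opens at most once and closes at most once as the budget is spent.

We have used $\sigma>0$ throughout, and the constant $9/8$ comes from the linear behavior of $W$ at zero. We have not treated pure jump processes. Outside the cases of Proposition~\ref{prop:98}, equation \eqref{eq:ode} still determines $y^*$, but we have no closed-form criterion for $y^*=y_0$.

\end{document}
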